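# A Heavy-Tailed Langevin Diffusion with No Positive Recurrent Finite-Stage Gaussian Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a smooth density on \(\mathbb R\), asymptotically proportional to a given \(t\) density, whose Langevin diffusion has bounded Lipschitz drift and converges at the usual polynomial rates, but for which no finite-stage Gaussian discretization has a stationary distribution. This class of unadjusted schemes contains the Euler and Ozaki schemes, Gaussian kernels depending smoothly on the drift near the current point, and explicit and implicit stochastic Runge–Kutta methods with Gaussian noise. One density serves for all orders and all step sizes. It is obtained by adding to the log-density a perturbation which, with all its derivatives, is \(O(|x|^{-\theta})\), and we show that such an example exists if and only if \(\theta<1/3\). For tails \(\exp(-|x|^\beta)\), \(0<\beta<1\), the threshold is \((1-\beta)/3\).

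KEYWORDS: Langevin diffusions, unadjusted algorithms, Runge–Kutta methods, heavy tails, polynomial ergodicity, transience

AMS Subject Classifications: 60J05, 60J60, 65C30

## 1 Introduction

A diffusion with stationary density \(\pi\) is usually simulated in discrete time, and its ergodic properties need not survive this step. Roberts and Tweedie [15] showed that the Euler scheme for the Langevin diffusion can be transient when \(\pi\) has light tails. The cause is overshooting by a superlinear drift, and a better scheme removes it [17, 13].

Heavy tails appear to be safer, since the drift then tends to zero. Stramer and Tweedie [17, Section 7] found that even the Euler scheme inherits polynomial convergence, provided the coefficients are asymptotic to powers of \(|x|\). For the polynomial-tailed targets they consider, Brešar, Mijatović and Roberts [5] have recently shown that the Euler scheme has the correct tail index and convergence exponent at every step size. Schemes of higher order for the stationary distribution are also available [1, 12].

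We determine here how far this inheritance extends when the tails of \(\pi\) are slightly irregular. We start from a density whose logarithmic derivative has order \(|x|^{-\gamma}\), \(0<\gamma\le1\), and multiply it by \(e^{\psi}\), where \(\psi\) and its derivatives are \(O(|x|^{-\theta})\). The diffusion keeps its polynomial rates for every \(\theta>0\). For its discretizations there is a threshold.

* If \(\theta<\gamma/3\), there is a single \(\psi\) for which no finite-stage Gaussian scheme, as defined in Section 3, has any stationary distribution (Theorem 5.1). The method and step size may be chosen after \(\psi\) is known.
* If \(\theta>\gamma/3\), the Euler scheme inherits the polynomial rates at every step size. If \(\theta=\gamma/3\), it inherits each of them for small enough steps (Theorem 6.1).

The hypotheses of [17] require \(\psi'=o(|x|^{-\gamma})\). Thus the permitted perturbation can be enlarged to the cube root of that size, and no scheme in the class tolerates a smaller exponent.

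The mechanism is the ratchet effect, by which irreversible motion in an asymmetric oscillating potential acquires a net velocity; see [14]. The irreversibility of numerical schemes is studied in [10], and an oscillating target depending on the step size is used in [6] to bound the bias of Heun's method from below. We compute the velocity with correctors, as in homogenization [2], and use it as in Lamperti [11]. The main new step is Theorem 4.3, which shows that no scheme in the class can cancel the cubic term of this velocity.

## 2 Targets with perturbed heavy tails

Write \(\langle x\rangle=(1+|x|^2)^{1/2}\), and let \(S_\theta\) be the set of smooth \(g:\mathbb R\to\mathbb R\) with \(g^{(j)}(x)=O(\langle x\rangle^{-\theta})\) for every \(j\ge0\). Throughout, \(\pi_0\) is a positive even density for which \(s_0=(\log\pi_0)'\) satisfies
\[
s_0\in S_\gamma,\qquad s_0(x)\sim-ax^{-\gamma},\quad x\to\infty. \tag{1}
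\]
Here \(0<\gamma\le1\) and \(a>0\), with \(a>1\) if \(\gamma=1\). We put \(\rho^*=(a-1)/2\) if \(\gamma=1\), and \(\rho^*=\infty\) otherwise.

**Example 1** The \(t\) distribution with \(n\) degrees of freedom has \(\gamma=1\), \(a=n+1\) and \(\rho^*=n/2\). The density proportional to \(\exp(-\langle x\rangle^\beta)\), \(0<\beta<1\), has \(\gamma=1-\beta\) and \(a=\beta\). □

For \(0<\theta\le\gamma\), let \(\mathcal P_\theta\) be the class of densities
\[
\pi\propto\pi_0e^{\psi},\qquad\psi\in S_\theta .
\]
Then \(\pi/\pi_0\) has a positive limit at infinity, and \(s=(\log\pi)'=s_0+\psi'\) lies in \(S_\theta\). We write \(\varepsilon(x)=\langle x\rangle^{-\theta}\), and note that
\[
\varepsilon(x+t)\le C\varepsilon(x)\langle t\rangle . \tag{2}
\]
The Langevin diffusion for \(\pi\) is the process with generator \(\mathcal Lg=\frac12g''+\frac12sg'\).

We use the following drift criterion. Suppose an irreducible aperiodic chain satisfies
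\[
PV-V\le-cV^{1-2/p}+C\mathbb 1_K \tag{3}
\]
for a finite function \(V\ge1\), constants \(p>2\) and \(c>0\), and a petite set \(K\). Then it has a stationary distribution, to which it converges in total variation at rate \(O(n^{1-p/2})\) from every starting point [9, Theorem 3.6]. The same holds in continuous time, with \(\mathcal LV\) on the left, if some skeleton is irreducible [8, 7]. We apply this only to processes with positive continuous transition densities, for which compact sets are petite.

**Proposition 2.1** *For every \(\pi\in\mathcal P_\theta\), every \(\rho<\rho^*\) and every \(x\), the Langevin diffusion satisfies \(t^\rho\|P^t(x,\cdot)-\pi\|\to0\).*

**Proof** Let \(f(x)=\int_0^xe^{-\psi}\). Then \(f'\to1\) at infinity and \(\mathcal Lf=\frac12s_0e^{-\psi}\). For \(V=1+|f|^p\) we obtain
\[
\mathcal LV=\tfrac p2|x|^{p-2}\{p-1+o(1)-(a+o(1))|x|^{1-\gamma}\}.
\]
The criterion therefore applies whenever \(2<p<2\rho^*+2\). □

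For the \(t\) distribution itself the exponent \(\rho^*\) cannot be improved [4].

## 3 A class of discretizations

We allow a scheme to inspect \(s\) and its derivatives on finitely many intervals, each displaced from the current point by a Gaussian variable.

Let \(Z\) be a standard normal vector of any finite dimension, and let \(\ell_0,\dots,\ell_J\) be vectors of that dimension with \(v=|\ell_0|^2>0\). Fix an integer \(r\ge0\) and a length \(L>0\). For a smooth function \(g\), define its *windows* at \(x\) by
\[
W_xg=\big(g(x+\ell_j\cdot Z+\cdot\,)\big)_{j=1}^J\in\mathbb B=(C^r[-L,L])^J .
\]

**Definition** A Markov kernel \(P\) is a *finite-stage Gaussian scheme* for \(\pi\in\mathcal P_\theta\) if \(P(x,\cdot)\) is the law of \(x+\Delta_x\), where
\[
\Delta_x=\ell_0\cdot Z+\sum_{m=1}^3\Phi_m(W_xs,\dots,W_xs)+R_x \tag{4}
\]
and the following hold.

(S1) \(\Phi_m\) is a polynomial in \(Z\) whose coefficients are bounded real \(m\)-linear forms on \(\mathbb B\), not depending on \(x\).

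(S2) \(\kappa=E\Phi_1(W_01)\ne0\).

(S3) \((ER_x^2)^{1/2}\) is bounded in \(x\), and is \(o(|x|^{-3\theta})\) as \(|x|\to\infty\).

(S4) From every starting point, every half-line can be reached with positive probability.

We refer to such a kernel simply as a *scheme*, and to the \(\ell_j\) and \(\Phi_m\) as its *coefficients*. In practice (4) is the Taylor expansion of one step for small \(s\), and (S2) says that the scheme responds to a constant drift. The step size is absorbed in the coefficients and need not be small.

**Example 2 (Gaussian kernels)** Let
\[
P(x,\cdot)=N\big(x+M(y),\Sigma(y)^2\big),\qquad y=s(x+\cdot)|_{[-L,L]} .
\]
Suppose that \(M\) and \(\Sigma>0\) are Borel functionals on \(C^r[-L,L]\), bounded on bounded sets and \(C^3\) near zero, with \(M(0)=0\) and \(DM(0)1\neq0\). Taylor's theorem gives (4) with \(J=1\), \(\ell_1=0\) and \(\ell_0=\Sigma(0)\).

This covers the Euler scheme \(N(x+hs(x)/2,h)\), its truncated version, and local linearization about the current point [16]. It also allows the mean and variance to use the ratios \(\pi(x+t)/\pi(x)\), \(|t|\le L\). □

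**Example 3 (The Ozaki-type scheme of [17])** The Ornstein–Uhlenbeck step of [17, Proposition 5.1] has mean \(xe^{hs(x)/2x}\) and variance \((x/s(x))(e^{hs(x)/x}-1)\). It differs from the Euler step by \(O(1/|x|)\) in \(L^2\), and the difference is locally bounded if \(s(0)=0\). It is therefore a scheme when \(\theta<1/3\) and \(s(0)=0\), as will be the case in Theorem 5.1. □

**Example 4 (Runge–Kutta methods)** Let
\[
Y_i=x+\ell_i\cdot Z+\sum_{j=1}^Jb_{ij}s(Y_j),\qquad0\le i\le J,
\]
with new state \(Y_0\) and \(\kappa=\sum_jb_{0j}\ne0\). If the equations are implicit, take any measurable solution.

Put \(x_i=x+\ell_i\cdot Z\). The differences \(Y_i-x_i\) are bounded, which gives (S4). By (2), \(s\) and its first three derivatives are \(O(\delta)\) between \(x_i\) and \(Y_i\), where \(\delta=\varepsilon(x)\langle Z\rangle\). Hence \(Y_i-x_i=O(\delta)\) and
\[
s(Y_i)=s(x_i)+s'(x_i)(Y_i-x_i)+\tfrac12s''(x_i)(Y_i-x_i)^2+O(\delta^4).
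\]
Repeated substitution gives (4), with \(R_x=O(\varepsilon(x)^4)\) in \(L^2\). The number of stages and the order are unrestricted. □

For every scheme, (2), (S1) and (S3) give
\[
\sup_xE\Delta_x^2<\infty,\qquad\Delta_x\Rightarrow N(0,v)\quad\text{as }|x|\to\infty. \tag{5}
\]

## 4 The drift induced by discretization

Fix the coefficients of a scheme and a real trigonometric polynomial \(U\), whose frequencies may be any real numbers. We compute the net drift of the chain in a region where \(\psi=\varepsilon U\).

Let \(u=U'\), \(\phi_m(x)=\Phi_m(W_xu,\dots,W_xu)\) and \(\mu_m=E\phi_m\). With \(x^+=x+\ell_0\cdot Z\), define
\[
\begin{aligned}
P_0g(x)&=Eg(x^+),\\
P_1g(x)&=E[g'(x^+)\phi_1(x)],\\
P_2g(x)&=E[g'(x^+)\phi_2(x)+\tfrac12g''(x^+)\phi_1(x)^2].
\end{aligned}
\]
Write \(e_\xi(x)=e^{i\xi x}\), and extend the forms \(\Phi_m\) to complex arguments. Since \(W_xe_\xi=e_\xi(x)W_0e_\xi\), the \(\mu_m\) are trigonometric polynomials, and the three operators preserve that class.

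Put \(d(\xi)=1-e^{-v\xi^2/2}\), and define \(G\) by \(G1=0\) and \(Ge_\xi=e_\xi/d(\xi)\) for \(\xi\ne0\). Then \((I-P_0)Gg=g-\bar g\), where \(\bar g\) is the constant term of \(g\). Define successively \(\chi_m=Gg_m\) and \(c_m=\bar g_m\), where
\[
g_1=\mu_1,\qquad g_2=\mu_2+P_1\chi_1,\qquad g_3=\mu_3+P_2\chi_1+P_1\chi_2 .
\]
These are all real, and \(c_1=0\) because \(u\) has no constant term. Finally let
\[
f(x)=x+\sum_{m=1}^3\varepsilon(x)^m\chi_m(x). \tag{6}
\]
This function is Lipschitz, and \(f(x)-x\) is bounded.

**Proposition 4.1** *Let \(\theta<\gamma/3\), and let \(P\) be a scheme for \(\pi\in\mathcal P_\theta\). As \(|x|\to\infty\) through points for which \(\psi=\varepsilon U\) on \(I_x=[x-|x|/2,\,x+|x|/2]\),*
\[
Pf(x)-f(x)=c_2\varepsilon(x)^2+c_3\varepsilon(x)^3+o(\varepsilon(x)^3). \tag{7}
\]

**Proof** Write \(\varepsilon_x\) for the number \(\varepsilon(x)\). Since \(3\theta<\gamma\le1\), errors of order \(|x|^{-\gamma}\) or \(|x|^{-1}\) are \(o(\varepsilon_x^3)\).

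For \(|x|\ge1\), \(m\le3\) and all \(y\),
\[
|\varepsilon(y)^m-\varepsilon_x^m|\le C|y-x|/|x|. \tag{8}
\]
This follows from the mean value theorem on \(I_x\), and from boundedness outside it. By (5), we may therefore replace \(f\) by \(f_x(y)=y+\sum_m\varepsilon_x^m\chi_m(y)\), with error \(O(1/|x|)\).

On \(I_x\) we have \(s-\varepsilon_xu=s_0+\varepsilon'U+(\varepsilon-\varepsilon_x)u\). If all the windows lie in \(I_x\), then (1) and (8) give
\[
\|W_xs-\varepsilon_xW_xu\|_{\mathbb B}\le C\langle Z\rangle|x|^{-\gamma}.
\]
Otherwise \(\langle Z\rangle\ge c|x|\), and the same bound holds because the left side is bounded. By (S1) and (S3),
\[
\Delta_x=\ell_0\cdot Z+\sum_{m=1}^3\varepsilon_x^m\phi_m(x)+o(\varepsilon_x^3)\quad\text{in }L^2 .
\]
The functions \(f_x\) are uniformly Lipschitz, so the last term may be dropped.

It remains to expand \(Ef_x\big(x^++\sum_m\varepsilon_x^m\phi_m(x)\big)-f_x(x)\) in powers of \(\varepsilon_x\). The \(\chi_m\) have bounded derivatives, and the \(\phi_m(x)\) are bounded by a fixed polynomial in \(|Z|\). The remainder after third order is thus \(O(\varepsilon_x^4)\), uniformly in \(x\). The coefficient of \(\varepsilon_x^m\) is \(g_m-(I-P_0)\chi_m=c_m\). □

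The restoring drift \(s_0\) has been absorbed in the error term of (7). We now show that the main terms cannot be made to vanish.

Take \(u=\sum_{\xi\in\Lambda}e_\xi\), where \(\Lambda\) is finite and symmetric and does not contain zero. Write \(w_\xi=W_0e_\xi\) and
\[
\begin{aligned}
\alpha(\eta,\xi)&=E\big[e^{i\xi\ell_0\cdot Z}\Phi_1(w_\eta)\big],\\
\Gamma(\xi,\eta,\zeta)&=E\big[e^{i\xi\ell_0\cdot Z}\{i\xi\Phi_2(w_\eta,w_\zeta)-\tfrac12\xi^2\Phi_1(w_\eta)\Phi_1(w_\zeta)\}\big].
\end{aligned}
\]
With sums over \(\Lambda\), we then have
\[
\mu_1=\sum_\xi\alpha(\xi,0)e_\xi,\qquad
P_1e_\xi=i\xi\sum_\eta\alpha(\eta,\xi)e_{\xi+\eta},\qquad
P_2e_\xi=\sum_{\eta,\zeta}\Gamma(\xi,\eta,\zeta)e_{\xi+\eta+\zeta}.
\]
Taking constant terms in \(g_3=P_1GP_1G\mu_1+P_2G\mu_1+P_1G\mu_2+\mu_3\) gives
\[
\begin{aligned}
c_3=\sum_{\substack{\xi,\eta,\zeta\in\Lambda\\ \xi+\eta+\zeta=0}}\Big\{&\frac{\xi\zeta\,\alpha(\xi,0)\alpha(\eta,\xi)\alpha(\zeta,-\zeta)}{d(\xi)d(\zeta)}+\frac{\alpha(\xi,0)\Gamma(\xi,\eta,\zeta)}{d(\xi)}\\
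&-\frac{i\zeta\,\alpha(\zeta,-\zeta)E\Phi_2(w_\xi,w_\eta)}{d(\zeta)}+E\Phi_3(w_\xi,w_\eta,w_\zeta)\Big\}.
\end{aligned}\tag{9}
\]

Only the first term has two denominators. To separate it from the others we use a form of Borel's classical theorem on the independence of exponentials. Let \(\mathcal F\) be the ring of entire functions on \(\mathbb C^2\) satisfying \(|F(k)|\le Ce^{C|k|}\) for some \(C\). Let \(\mathcal R\) be the ring of finite sums \(\sum_QF_Qe^Q\), where \(F_Q\in\mathcal F\) and the \(Q\) are distinct real quadratic forms.

**Lemma 4.2** *If such a sum vanishes on \(\mathbb R^2\), then every \(F_Q\) is zero.*

**Proof** Otherwise discard the zero terms, and choose \(k\in\mathbb R^2\) at which the values \(Q(k)\) are distinct and no \(F_Q\) vanishes. Let \(Q\) have the largest value, and put \(F(t)=F_Q(tk)\). The assumed identity gives \(|F(t)|\le Ce^{-ct^2}\) for real \(t\), so the Fourier transform of \(F\) is entire. It also has compact support, by the Paley–Wiener theorem. Thus \(F=0\), contradicting \(F(1)\ne0\). □

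For \(k=(k_1,k_2)\) put \(k_3=-k_1-k_2\). Call \(k\) *admissible* if \(k_1,k_2\) are linearly independent over \(\mathbb Q\), and in that case let
\[
U_k(x)=\sum_{j=1}^3\frac{2\sin k_jx}{k_j},
\]
so that \(\Lambda=\{\pm k_1,\pm k_2,\pm k_3\}\).

**Theorem 4.3** *For any coefficients satisfying (S1) and (S2), there is an analytic function \(N\) on \(\mathbb R^2\), not identically zero, such that for every admissible \(k\)*
\[
d(k_1)d(k_2)d(k_3)\,c_3(U_k)=N(k).
\]

**Proof** For admissible \(k\), the triples in (9) are the twelve orderings of \(\pm(k_1,k_2,k_3)\). We regard their entries as linear functions of \(k\).

We first check that each expectation in (9), including \(\alpha\) and \(\Gamma\), belongs to \(\mathcal R\). The \(j\)th component of \(w_\xi\) is \(e^{i\xi\ell_j\cdot Z}e_\xi|_{[-L,L]}\). The map \(\xi\mapsto e_\xi|_{[-L,L]}\) is entire with values in \(C^r\), and has norm at most \(C(1+|\xi|)^re^{L|\xi|}\). By (S1), each expectation is therefore a finite sum of terms
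\[
F(k)\,E\big[q(Z)e^{i(Ak)\cdot Z}\big],
\]
with \(F\in\mathcal F\), \(q\) a polynomial and \(A\) a real matrix. This last expectation is a polynomial in \(k\) times \(e^{-|Ak|^2/2}\), as required.

Clearing denominators in (9) now defines \(N\in\mathcal R\), of the form
\[
N=\sum_{(\xi,\eta,\zeta)}d(\eta)\,\xi\zeta\,M_{\xi\eta\zeta}+\sum_{i<j}d(k_i)d(k_j)N_{ij}. \tag{10}
\]
Here \(N_{ij}\in\mathcal R\), and \(M_{\xi\eta\zeta}=\alpha(\xi,0)\alpha(\eta,\xi)\alpha(\zeta,-\zeta)\) equals \(\kappa^3\) at \(k=0\).

Every quadratic form on \(\mathbb R^2\) is uniquely of the form \(Q=q_1k_1^2+q_2k_2^2+q_3k_3^2\). Put \(\lambda(Q)=q_1+q_2+q_3\), and for real \(t\) define
\[
H_t\Big(\sum_QF_Qe^Q\Big)=\sum_QF_Qe^{t\lambda(Q)} .
\]
By Lemma 4.2 this is a well-defined map from \(\mathcal R\) to \(\mathcal F\). Since \(\lambda\) is linear, it is a ring homomorphism, and it fixes \(\mathcal F\). Moreover \(H_td(k_j)=1-e^{-vt/2}\) for each \(j\), and \(H_0\) preserves values at \(k=0\).

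Apply \(H_t\) to (10) and differentiate at \(t=0\). The second sum contributes nothing, so as \(k\to0\)
\[
\frac{\partial}{\partial t}H_tN\Big|_{t=0}
=\frac v2\sum_{(\xi,\eta,\zeta)}\xi\zeta\,\big(\kappa^3+O(|k|)\big)
=-v\kappa^3\sum_{j=1}^3k_j^2+O(|k|^3).
\]
Here we used \(\sum\xi\zeta=4\sum_{i<j}k_ik_j=-2\sum_jk_j^2\). Since \(\kappa\ne0\), it follows that \(N\ne0\). □

**Example 2 (ctd.)** For the Euler scheme \(\Phi_2=\Phi_3=0\) and \(\alpha(\eta,\xi)=\frac h2e^{-h\xi^2/2}\). By symmetry of \(\Lambda\),
\[
c_2=\frac{h^2}4\sum_{\xi\in\Lambda}\frac{i\xi}{e^{h\xi^2/2}-1}=0 .
\]
Take \(\Lambda=\{\pm1,\pm2\}\), so that \(U(x)=2\sin x+\sin2x\). With \(n_j=(e^{hj^2/2}-1)^{-1}\), formula (9) gives
\[
c_3=\frac{h^3}4\big(n_1^2-4n_1n_2-n_1-2n_2\big)=-\frac{h^3}{8\cosh(h/2)}, \tag{11}
\]
which is nonzero for every \(h>0\). □

## 5 Failure of convergence of the discretized chain

The frequencies at which \(c_3\ne0\) depend on the scheme. We obtain a single target by using a dense set of frequencies in turn, on intervals of rapidly increasing length.

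**Theorem 5.1** *Let \(\pi_0\) satisfy (1) and let \(0<\theta<\gamma/3\). There is a density \(\pi\in\mathcal P_\theta\), proportional to \(\pi_0\) near the origin, for which no finite-stage Gaussian scheme has an invariant probability measure.*

**Proof** Choose a countable dense set of admissible points in \([1,2]^2\), and a sequence \(k^{(n)}\) in which each of them occurs infinitely often. Put
\[
A_1=10,\qquad B_n=\exp(A_n^2),\qquad A_{n+1}=5B_n .
\]
Let \(\omega_n\) be smooth cutoffs, equal to one for \(A_n\le|x|\le B_n\) and supported in \(A_n/2\le|x|\le2B_n\), with each derivative bounded uniformly in \(n\). Define
\[
\psi=\varepsilon\sum_n\omega_nU_{k^{(n)}} .
\]
The supports are disjoint and all frequencies have modulus in \([1,4]\), so \(\psi\in S_\theta\).

Let \(P\) be a scheme for this target, and suppose that \(\nu\) is an invariant probability measure. By Theorem 4.3, \(c_3(U_k)\ne0\) for some \(k\) in our dense set. Define \(f\) by (6) with \(U=U_k\).

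Suppose first that the first nonzero member of \((c_2,c_3)\) is positive. Let \(n\to\infty\) through the indices with \(k^{(n)}=k\), and write \(A=A_n\), \(B=B_n\). Since \(3\theta<1\), Proposition 4.1 shows that for large \(n\)
\[
Pf(x)-f(x)\ge1/x,\qquad2A\le x\le B/2. \tag{12}
\]
We derive incompatible upper and lower bounds on \(\nu[4A,5A]\).

Let \(\varphi\) be the bounded continuous function which vanishes on \((-\infty,3A]\), and whose right derivative \(\varphi'\) equals one on \([3A,B/8]\), falls linearly to zero on \([B/8,B/4]\), and vanishes thereafter. The function \(\varphi(y)+4y^2/B\) is convex, so
\[
\varphi(z)-\varphi(y)\ge\varphi'(y)(z-y)-4(z-y)^2/B .
\]
Using invariance, (5) and the Lipschitz property of \(f\), we obtain
\[
0=\int\big(P(\varphi\circ f)-\varphi\circ f\big)\,d\nu\ \ge\ \int\varphi'(f)\,(Pf-f)\,d\nu-\frac CB,
\]
with \(C\) independent of \(n\). Since \(f(x)-x\) is bounded, for large \(n\) the nonnegative function \(\varphi'(f)\) vanishes outside \([2A,B/2]\) and equals one on \([4A,5A]\). Hence (12) gives
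\[
\nu[4A,5A]\le5CAe^{-A^2}. \tag{13}
\]

On the other hand, (5) provides \(x_0\) and \(q\in(0,1)\) such that
\[
P(x,[z+1,z+2])\ge q\qquad\text{whenever }z\ge x_0,\ x\in[z,z+1].
\]
By (S4) and invariance, \(\nu[z,z+1]>0\) for some \(z\ge x_0\). Invariance then gives \(\nu[z+m,z+m+1]\ge q^m\nu[z,z+1]\) for all \(m\ge1\). Thus \(\nu[4A,5A]\ge cq^{5A}\) for large \(A\), with \(c>0\). This contradicts (13).

If the first nonzero member of \((c_2,c_3)\) is negative, apply Proposition 4.1 on \([-B/2,-2A]\). This gives (12) for the reflected chain \(-X_n\) and the function \(-f(-x)\). Conditions (5) and (S4) are preserved by reflection, so the same contradiction follows. □

When the coefficients are given in advance, a simpler target makes the chain escape to infinity.

**Theorem 5.2** *Let \(0<\theta<\gamma/3\), let \(U\) be a real trigonometric polynomial, and let \(P\) be a scheme for \(\pi\propto\pi_0e^{\varepsilon U}\). If \((c_2,c_3)\ne(0,0)\), then \(|X_n|\to\infty\) with positive probability from every starting point. For any given coefficients, this condition holds with \(U=U_k\) for Lebesgue almost every \(k\).*

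**Proof** The last statement follows from Theorem 4.3, since the zero set of \(N\) is null. For the first, we may assume after reflection that \(Pf-f\ge cx^{-3\theta}\) for large positive \(x\), with \(c>0\).

Fix \(0<\delta<1-3\theta\). For \(y\ge2\) and all \(t\),
\[
\big((y+t)\vee1\big)^{-\delta}\le y^{-\delta}-\delta y^{-1-\delta}t+Ct^2/y^2 .
\]
This is Taylor's theorem when \(|t|\le y/2\). For larger \(|t|\) it holds because the left side is at most one.

With \(F=(f\vee1)^{-\delta}\), it follows from (5) that for some \(x_0,c'>0\)
\[
PF(x)-F(x)\le-c'x^{-1-\delta-3\theta},\qquad x\ge x_0 .
\]
Let \(\sigma\) be the first time that \(X_n<x_0\). Then \(F(X_{n\wedge\sigma})\) is a nonnegative supermartingale. Since \(F\) is bounded away from zero on \((-\infty,x_0)\) and tends to zero at \(+\infty\), the event \(\sigma=\infty\) has positive probability from all large \(x\). Also
\[
c'E_x\sum_{n<\sigma}X_n^{-1-\delta-3\theta}\le F(x),
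\]
so \(X_n\to\infty\) almost surely on that event. Condition (S4) extends the conclusion to every starting point. □

## 6 Subgeometric convergence of the Euler scheme

We now show that the exponent \(\gamma/3\) is exact. The perturbation need no longer be built from trigonometric polynomials, so we require a different construction of \(f\).

**Theorem 6.1** *Let \(\pi\in\mathcal P_\theta\) and \(0<\rho<\rho^*\), and let \(P\) be the Euler scheme with step \(h\). Suppose that either*

(i) *\(\theta>\gamma/3\) and \(h>0\) is arbitrary; or*

(ii) *\(\theta=\gamma/3\) and \(h\) is sufficiently small, depending on \(\pi\) and \(\rho\).*

*Then \(P\) has a stationary distribution \(\pi_h\), and \(n^\rho\|P^n(x,\cdot)-\pi_h\|\to0\) for every \(x\).*

**Proof** Below, \(O(\cdot)\) is uniform in \(x\) and in \(h\) over any bounded range, while \(o(1)\) refers to \(|x|\to\infty\).

Let \(\tau\) be the even Schwartz function with Fourier transform \((\xi^2/2)/(e^{\xi^2/2}-1)\), so that \(\int\tau=1\). Put
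\[
Tg(x)=\int\tau(z)g(x+\sqrt h\,z)\,dz,\qquad P_0g(x)=Eg(x+\sqrt h\,Z).
\]
By (2), \(T\) preserves \(S_\theta\), \(S_{2\theta}\) and \(S_{3\theta}\). Comparing Fourier multipliers shows that, for smooth \(g\) with polynomially bounded derivatives,
\[
P_0\big(Tg-\tfrac h2g''\big)=Tg. \tag{14}
\]

Define
\[
q(x)=\frac12\int\tau(z)\Big[\psi(x)\psi(x+\sqrt h\,z)-\int_{x-\sqrt hz}^x\psi(t)\psi'(t+\sqrt h\,z)\,dt\Big]dz .
\]
The bracket has derivative \(\psi'(x)\{\psi(x+\sqrt hz)+\psi(x-\sqrt hz)\}\). Since \(\tau\) is even, \(q'=\psi'T\psi\). From (2) and the mean value theorem, \(q\in S_{2\theta}\), and both \(q-\psi^2/2\) and \(Tq-q\) are \(O(\sqrt h\,\varepsilon^2)\). The function \(y=1-\psi+q-\psi^3/6\) therefore satisfies
\[
y'+\psi'Ty=\psi'\big(Tq-\tfrac12\psi^2\big)-\tfrac16\psi'\,T(\psi^3)=O(\sqrt h\,\varepsilon^3)+O(\varepsilon^4). \tag{15}
\]

Let \(Y\) be a primitive of \(y\), and set \(f=TY-\frac h2y'\). By (14), \(Pf(x)=(TY)(x+hs(x)/2)\). Since \(s\) and \(Ty'\) are \(O(\varepsilon)\), Taylor's theorem and (15) give
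\[
\begin{aligned}
Pf-f&=\tfrac h2(y'+sTy)+O(h^2\varepsilon^3)\\
&=\tfrac h2\big\{s_0(1+o(1))+O(\sqrt h\,\varepsilon^3)\big\}.
\end{aligned}
\]
Consequently
\[
\operatorname{sgn}(x)\,(Pf-f)(x)\le-\tfrac h2(a_h+o(1))|x|^{-\gamma},
\]
where \(a_h=a\) in case (i), and \(a_h=a-C\sqrt h\) for \(h\le1\) in case (ii).

We also have \(f'=1+O(\varepsilon)\). Thus \(f(x)/x\to1\), the increment \(f(X_1)-f(x)\) is bounded by \(C\langle Z\rangle\), and its second moment tends to \(h\). Choose \(2\rho+2<p<2\rho^*+2\) and let \(V=1+|f|^p\). Taylor's theorem and dominated convergence give
\[
PV-V\le\tfrac{hp}2|x|^{p-2}\{p-1+o(1)-(a_h+o(1))|x|^{1-\gamma}\}.
\]
Under either (i) or (ii) we have \(a_h>0\), and \(a_h>p-1\) if \(\gamma=1\). Hence (3) holds with \(K\) compact. Since \(p/2-1>\rho\), the result follows. □

Theorems 5.1 and 6.1 together give the threshold.

**Corollary 6.2** *The class \(\mathcal P_\theta\) contains a target for which no finite-stage Gaussian scheme has a stationary distribution if and only if \(\theta<\gamma/3\).*

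**Example 1 (ctd.)** The \(t\) distribution with five degrees of freedom is simulated in [17, Example 6]. Consider its perturbation
\[
\pi(x)\propto\Big(1+\frac{x^2}5\Big)^{-3}\exp\Big\{\frac{2\sin x+\sin2x}{(1+x^2)^{\theta/2}}\Big\},\qquad0<\theta\le1 .
\]
The diffusion converges at every polynomial rate below \(5/2\). If \(\theta>1/3\), the Euler scheme converges to its own stationary distribution at these rates, for every \(h\). If \(\theta<1/3\), then by (11) and Theorem 5.2 it is transient for every \(h\). □

## 7 Choosing a discretization outside the class

For the target of Theorem 5.1, a Runge–Kutta method with Gaussian noise cannot be made positive recurrent by reducing the step, raising the order or making it implicit. One must leave the class (4). A Metropolis correction does so, and restores \(\pi\) as the stationary distribution.

Changing the noise can also suffice, so the Gaussian hypothesis cannot simply be omitted. Take \(\lambda=\sqrt{2/h}>\sup|s|\). From \(x\), move to \(x\pm\mathcal E/\lambda\) with probabilities \(\frac12(1\pm s(x)/\lambda)\), where \(\mathcal E\) is standard exponential. The increment has mean \(hs(x)/2\) and second moment \(h\). The density \(\pi\) is exactly invariant, because
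\[
\int_0^\infty e^{-\lambda t}(\lambda\pi\pm\pi')(x\mp t)\,dt=\pi(x).
\]
This chain is a zig-zag process [3] observed at the event times of a dominating Poisson process, and we claim no novelty for it.

Our results concern the Langevin diffusion on \(\mathbb R\). They do not cover schemes that carry a momentum variable, randomize their stage times, depend non-smoothly on a small drift, or add a confining term too large for (S3).

## References

[1] A. Abdulle, G. Vilmart and K.C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.*, 52:1600–1622, 2014.

[2] A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[3] J. Bierkens, P. Fearnhead and G.O. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47:1288–1320, 2019.

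[4] M. Brešar and A. Mijatović. Subexponential lower bounds for \(f\)-ergodic Markov processes. arXiv:2403.14826.

[5] M. Brešar, A. Mijatović and G.O. Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255, version of October 2026.

[6] F. Chen, S. Chewi, J. Lu and M.S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

[7] R. Douc, G. Fort and A. Guillin. Subgeometric rates of convergence of \(f\)-ergodic strong Markov processes. *Stochastic Process. Appl.*, 119:897–923, 2009.

[8] G. Fort and G.O. Roberts. Subgeometric ergodicity of strong Markov processes. *Ann. Appl. Probab.*, 15:1565–1589, 2005.

[9] S.F. Jarner and G.O. Roberts. Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.*, 12:224–247, 2002.

[10] M. Katsoulakis, Y. Pantazis and L. Rey-Bellet. Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. arXiv:1207.5665.

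[11] J. Lamperti. Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.*, 1:314–330, 1960.

[12] A. Laurent and G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.*, 89:169–202, 2020.

[13] J.C. Mattingly, A.M. Stuart and D.J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.*, 101:185–232, 2002.

[14] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 361:57–265, 2002.

[15] G.O. Roberts and R.L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2:341–363, 1996.

[16] I. Shoji and T. Ozaki. A statistical method of estimation and simulation for systems of stochastic differential equations. *Biometrika*, 85:240–243, 1998.

[17] O. Stramer and R.L. Tweedie. Geometric and subgeometric convergence of diffusions with given stationary distributions, and their discretizations. Preprint, January 1997.
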